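# High-temperature Expansions and the Optimality of Rotationally Invariant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rotationally invariant couplings, the high-temperature expansion reduces to simple cycles, whose sum is the Expectation-Consistency (EC) formula. We ask what the other diagrams do when the matrix is arbitrary. In linear estimation with a symmetric prior, their sum has a sign. Uniformly over sensing matrices of all sizes, the mutual information falls short of the EC formula by an amount comparable to an explicit measure of localisation, up to an error smaller than every power of the expansion parameter. To this accuracy, no choice of singular vectors beats a random one. The conclusion fails for skewed priors. We also characterise the matrices whose diagrams have the rotationally invariant limits: the simple cycles through almost every site must sum to the free cumulants. Averaging over sites is not enough.

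## 1 Introduction

### 1.1 Background and related works

Expectation Consistency [OW05] and Vector Approximate Message Passing [RSF19] lead to predictions that involve a large coupling matrix only through its spectrum. Maillard et al. [MFC+19] gave a diagrammatic explanation. For a rotationally invariant matrix, the simple cycles of the high-temperature expansion converge to free cumulants, and the other strongly irreducible diagrams vanish.

Much has since been proved. The predicted mutual information of linear estimation [TUK06] was established for invariant matrices at high temperature in [LFSW24]. The preprint [OAI26] treats invariant Ising models at all temperatures. Universality theorems [DLS23, WZF24, GJKP26] give sufficient conditions, of entrywise delocalisation, for a structured matrix to behave like an invariant one. For matrices with bounded absolute row sums, [MR26] shows under a spectral condition that the limits of the diagrams determine the Ising free energy. Formal corrections to EC were computed in [OPW13].

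We take up the opposite question. **When the discarded diagrams do not vanish, can they be exploited, or can they cancel?** Concretely, can well-chosen singular vectors extract more information than random ones, and can a localised matrix obey the EC formula by accident?

The closest extremal results we know are [KT10], which optimises the spectrum within invariant ensembles by the replica method, and [HZG18], which bounds low moments of random subsets of a frame by their invariant values. Our characterisation is modelled on the theory of quasi-random graphs [CGW89].

### 1.2 Organisation and summary of results

We use two settings, neither of which involves a random matrix.

**Model L (linear estimation).** The vector $X\in\mathbb R^N$ has i.i.d. entries with a law $P_X\ne\delta_0$ that is symmetric and supported in $[-R,R]$. One observes $Y=FX+W$, with $F$ a deterministic matrix and $W$ standard Gaussian. The normalised mutual information $i(H)=N^{-1}I(X;Y)$ depends only on $H=F^\top F$. We fix $\tau\ge0$ and assume $\|H-\tau I\|\le\varepsilon$. If $\tau=0$, we also assume that the fourth cumulant $\kappa_4$ of $P_X$ is nonzero.

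The case $\tau=0$ is compressed sensing at low signal-to-noise ratio, with any number of measurements. The case $\tau>0$ allows any signal-to-noise ratio, with a narrow spectrum. Binary signals are covered in both.

**Model B (bounded sequence).** The matrices $J=J_N$ are real symmetric with $\sup_N\|J\|<\infty$. Their spectral distributions converge to a law $\rho$ with moments $m_r$ and free cumulants $c_p$.

- **Optimality.** Theorem 1 in Sec. 2 bounds the error of the EC formula from both sides, for every $N$ and every matrix of Model L.
- **A converse to the free cumulant theorem.** Theorem 2 in Sec. 3 gives necessary and sufficient conditions for a sequence of Model B to behave like an invariant one.
- **Diagrammatics.** Sec. 4 proves the underlying estimates. The appendices derive the expansion and bound its remainder uniformly in $N$, so no exchange of limits is assumed.

Theorem 1 has an additive error $\varepsilon^q$, with $q$ arbitrary. We do not remove it, and we make no claim outside the high-temperature regime.

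**Notation.** We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$ and $|A|_4^4=N^{-1}\sum_{ij}A_{ij}^4$, so that $|A|_4\le\|A\|$. A *diagram* $G$ is a connected multigraph, loops allowed, with $e(G)$ edges. It is *Eulerian* if all degrees are even; all its edge cuts are then even. Its value is
$$w(G;A)=\frac1N\sum_{i:V(G)\to[N]}\ \prod_{uu'\in E(G)}A_{i_ui_{u'}} .$$
The same sum over pairwise distinct indices, used in [MFC+19], is denoted $z(G;A)$. If $G/\pi$ merges the blocks of a vertex partition $\pi$, Möbius inversion gives
$$z(G;A)=\sum_\pi w(G/\pi;A)\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!.\tag{1}$$

## 2 Linear estimation with an arbitrary sensing matrix

### 2.1 The EC formula and its error

Consider the scalar channel $y=\sqrt\gamma X_1+W_1$. Let $i_0(\gamma)$ be its mutual information, $K_d(y)$ the $d$-th cumulant of its posterior, and $v=v(\gamma)=\mathbb EK_2$. Put
$$\Delta=H-\gamma I,\qquad \Gamma=\Delta(I+v\Delta)^{-1},$$
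and choose $\gamma$ between the extreme eigenvalues of $H$ so that $\mathrm{tr}\,\Gamma=0$.

For small $\varepsilon$ there is exactly one such $\gamma$. Indeed, $\mathrm{tr}\,\Gamma$ changes sign on that interval. Its derivative $-\mathrm{tr}[(I+v'\Delta^2)(I+v\Delta)^{-2}]$ is negative, because $|v'|=\mathbb EK_2^2\le R^4$. In terms of the $\mathcal R$-transform, the condition is the usual fixed point $\gamma=\mathcal R_H(-v)$. The EC, or replica, prediction is
$$i_{\rm EC}(H)=i_0(\gamma)+\tfrac12\,\mathrm{tr}\log(I+v\Delta).$$
It depends only on the spectrum of $H$. The eigenvectors enter through
$$\mathcal D(H)=\frac{\gamma^2}N\sum_i\Gamma_{ii}^2+|\Gamma|_4^4 .$$

**Theorem 1.** *In Model L there are $c,C>0$, and for every $q$ a number $\varepsilon_q>0$, otherwise depending only on $P_X$ and $\tau$, with the following property. For every $N$ and every $H\succeq0$ with $\|H-\tau I\|\le\varepsilon\le\varepsilon_q$,*
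$$c\,\mathcal D(H)-\varepsilon^q\ \le\ i_{\rm EC}(H)-i(H)\ \le\ C\,\mathcal D(H)+\varepsilon^q .$$

If $O$ is Haar orthogonal, the entries of $OAO^\top-(\mathrm{tr}A)I$ have fourth moments $O(\|A\|^4/N^2)$. Hence $\mathbb E\,\mathcal D(OHO^\top)=O(1/N)$, and Theorem 1 gives:

**Corollary.** *Under the same assumptions,*
$$\max_{O}\ i(OHO^\top)\ \le\ \mathbb E_{\rm Haar}\ i(OHO^\top)+C'/N+2\varepsilon^q .$$

The maximising eigenvectors may depend on the prior, the noise level and the dimension.

### 2.2 Expansion and resummation

Let $\chi_G(n)$ be the chromatic polynomial of a diagram with minimum degree at least 2. Set $b(G)=\chi_G'(1)$, except that $b=-1$ for the single loop. Up to sign, this is Crapo's beta invariant. We need two properties.

- **Irreducibility.** We have $b(G)=0$ if $G$ has a cut vertex, or a loop and another edge. In the first case $\chi_G=\chi_{G_1}\chi_{G_2}/n$ has a double zero at 1. In the second, $\chi_G=0$.
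- **Subdivision.** Subdividing an edge changes the sign of $b$. For a non-loop edge $f$, the new polynomial is $(n-2)\chi_G+(n-1)\chi_{G/f}$, and both $\chi_G$ and $\chi_{G/f}$ vanish at 1. For a loop, the claim follows from irreducibility and our convention.

Automorphisms below act on half-edges. The following statement, proved in the appendices, does not use the symmetry of $P_X$.

**Proposition 1.** *Let $\gamma>0$, $\gamma I+\Delta\succeq0$ and $\|\Delta\|\le1/(4R^2)$. Let $y_1,\dots,y_N$ be independent copies of $y$. Uniformly in $N$,*
$$i(\gamma I+\Delta)=i_0(\gamma)-\sum_{e(G)\le q}\frac{b(G)}{|\mathrm{Aut}\,G|}\,\frac1N\sum_i\mathbb E\prod_uK_{\deg u}(y_{i_u})\prod_{uu'}\Delta_{i_ui_{u'}}+O_{q,R}(\|\Delta\|^{q+1}),$$
*where $G$ runs over isomorphism classes of diagrams with minimum degree at least 2.*

For a set $B$ of vertices, let $c_B$ be the joint cumulant, over $y$, of the variables $K_{\deg u}(y)$, $u\in B$. By independence,
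$$\mathbb E\prod_uK_{\deg u}(y_{i_u})=\sum_\pi\prod_{B\in\pi}c_B\,\mathbf 1\{i\text{ is constant on }B\}.$$
The expansion thus becomes a sum over classes of pairs $(G,\pi)$, with terms
$$-\frac{b(G)}{|\mathrm{Aut}(G,\pi)|}\prod_Bc_B\;w(G/\pi;\Delta).$$
Only bridgeless quotients occur. A vertex of degree 2 in $G/\pi$ is a singleton block and has weight $v$.

**Simple cycles.** The cycle of length $p$ has $b=(-1)^p$ and $2p$ automorphisms. The pairs whose quotient is a cycle therefore sum to $\frac12\mathrm{tr}\log(I+v\Delta)$, which is the EC term.

**The other diagrams.** Any other pair arises by subdividing the edges of a unique pair whose quotient has minimum degree at least 3. By the orbit–stabiliser formula, we may sum freely over the lengths of these edges and divide by the automorphisms of the reduced pair. The subdivision rule turns each edge into $\sum_{r\ge1}(-v)^{r-1}\Delta^r=\Gamma$.

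By inequality (5) of Sec. 4.1, completing these geometric series costs $O_q(\varepsilon^{q+1})$. Hence
$$i_{\rm EC}-i=\sum_{e(Q)\le q}a_Q\,w(Q;\Gamma)+O_q(\varepsilon^{q+1}),\qquad a_Q=\sum_{G/\pi\cong Q}\frac{b(G)}{|\mathrm{Aut}(G,\pi)|}\prod_Bc_B,\tag{2}$$
where $Q$ is bridgeless with minimum degree at least 3.

### 2.3 The sign of the correction

*Proof of Theorem 1.* We may assume $q\ge4$ and $H\ne0$, so that $\gamma>0$.

Symmetry gives $K_d(-y)=(-1)^dK_d(y)$, and $y$ has a symmetric law. Thus $c_B=0$ when the total degree of $B$ is odd. Only Eulerian diagrams with minimum degree at least 4 remain in (2).

Write $h=\sqrt\gamma\,y$. At fixed $\gamma$, the derivative $\partial_hK_d=K_{d+1}$ is bounded, so $K_d$ differs from a constant by $O(|h|)$. It follows that $c_B=O(\gamma)$ whenever $|B|\ge2$. A vertex of $Q$ carrying a loop must be such a block, because $G$ has no loop. Therefore
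$$|a_Q|\le C_Q\,\gamma^{\ell(Q)},$$
where $\ell(Q)$ counts the vertices that carry loops.

Three diagrams play a special role.

- **One vertex with two loops.** It comes from the 2-cycle, and its coefficient is $a_2=\frac14\mathrm{Var}K_2$.
- **One vertex with three loops.** It comes from the triple edge and from the triangle, so $a_3=\frac1{12}\mathrm{Var}K_3-\frac16\mathbb E(K_2-v)^3$.
- **The quadruple edge.** It comes from itself, and from the 4-cycle with opposite vertices merged. Splitting just one of its vertices leaves a cut vertex. So $a_4=\frac1{48}(\mathbb EK_4)^2+\frac18(\mathrm{Var}K_2)^2$.

All others are controlled by the following estimate, proved in Sec. 4.2.

**Proposition 2.** *Let $Q$ be any other Eulerian diagram with minimum degree at least 4. If $\|\Gamma\|\le\eta\le1$ and $\gamma\le\tau+1$, then $\gamma^{\ell(Q)}|w(Q;\Gamma)|\le C_{Q,\tau}\,\eta\,\mathcal D$.*

Since $\|\Gamma\|\le4\varepsilon$, we obtain
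$$i_{\rm EC}-i=\frac1N\sum_i\left(a_2\Gamma_{ii}^2+a_3\Gamma_{ii}^3\right)+a_4|\Gamma|_4^4+O_q(\varepsilon\mathcal D+\varepsilon^{q+1}).\tag{3}$$

**The case $\tau>0$.** The posterior variance $K_2(y)$ is positive and tends to 0 as $|y|\to\infty$, so it is not constant. Hence $a_2$ and $a_4$ are bounded above and away from zero for $\gamma$ near $\tau$. The cubic term is $O(\varepsilon\mathcal D)$.

**The case $\tau=0$.** Now $\gamma\le\varepsilon$ and $h=\sqrt\gamma\,W_1+O(\gamma)$. Taylor expansion gives
$$K_2=K_2|_{h=0}+\tfrac12\kappa_4h^2+O(\gamma h^2+h^4),$$
$$K_3=\kappa_4h+O(\gamma|h|+|h|^3),\qquad K_4=\kappa_4+O(\gamma+h^2).$$
As $\gamma\to0$, it follows that $(a_2,a_3,a_4)\sim\frac{\kappa_4^2}{48}(6\gamma^2,4\gamma,1)$. Moreover, for all real $x$,
$$6\gamma^2x^2+4\gamma x^3+x^4\ge\tfrac14(\gamma^2x^2+x^4).$$

In both cases, the explicit part of (3) lies between two positive multiples of $\mathcal D$ that do not depend on $q$. Taking $\varepsilon_q$ small absorbs the error terms. ∎

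### 2.4 A remark on skewed priors

Symmetry cannot be dropped. Suppose that $\mathbb EK_3\ne0$ at $\gamma=\tau$; for $\tau=0$, this means that the prior has a nonzero third cumulant. Take
$$H=\tau I+\frac\varepsilon2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
or a direct sum of copies of it. Then $\Gamma_{ii}=0$ and $\Gamma_{12}=-\varepsilon/2+O(\varepsilon^2)$. In (2) with $q=3$, only the triple edge contributes, so
$$i(H)=i_{\rm EC}(H)+\frac{(\mathbb EK_3)^2}{96}\,\varepsilon^3+O(\varepsilon^4).$$
For large Haar-rotated matrices the cubic term vanishes, since $|N^{-1}\sum\Gamma_{ij}^3|\le\|\Gamma\|\,|\Gamma|_4^2$. Measuring differences of pairs therefore beats every rotationally invariant design with the same spectrum.

## 3 Which matrices behave like rotationally invariant ones?

Define the sum of the simple cycles through site $i$ by
$$C_p(i)=\sum_{i,i_2,\dots,i_p\text{ distinct}}J_{ii_2}J_{i_2i_3}\cdots J_{i_pi},$$
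where $i$ is held fixed. A *cactus* is a diagram in which every edge lies on exactly one cycle.

We use the known invariant limits ([MFC+19, Sec. 5]; see also [GJKP26]). For a cactus $G$, the mean $\mathbb E\,z(G;OJO^\top)$ tends to the product of the $c_p$ over its cycle lengths. For every other bridgeless diagram it tends to 0.

**Theorem 2.** *In Model B, the following are equivalent.*

*(a) $|J^r-m_rI|_4\to0$ for every $r$.*

*(b) For every bridgeless diagram $G$, $z(G;J)$ tends to its invariant limit.*

*(c) $N^{-1}\sum_i(C_p(i)-c_p)^2\to0$ for every $p$.*

*If $J\succeq0$, then for any one choice of $(P_X,\tau)$ in Model L they are also equivalent to:*

*(d) For every $q$, $\limsup_N|(i_{\rm EC}-i)(\tau I+sJ)|=O(s^q)$ as $s\downarrow0$.*

*If $J\succeq0$ and (a) first fails at the power $r$, then $\limsup_N(i_{\rm EC}-i)(\tau I+sJ)\ge c'\,s^{4r}$ for some $c'>0$ and all small $s>0$.*

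The implication (a)⇒(b) is a variant of arguments in [WZF24, GJKP26]. The point of the theorem is that (c) and (d) imply (a): the simple cycles, or the mutual information for a single prior, control all the other diagrams.

**A remark on averaging over sites.** Theorem 1 of [MFC+19] states that $N^{-1}\sum_iC_p(i)\to c_p$ for invariant matrices. For circulant or other vertex-transitive matrices this is the same as (c), so the converse holds.

In general the converse is false. Let $J_{i,i+1}=J_{i+1,i}=\sqrt{i/N}$, with all other entries zero. The eigenvalues are rescaled Hermite zeros, so $\rho$ is the semicircle law. The averaged 2-cycle tends to 1 and there are no other cycles. Thus every averaged cycle sum tends to the correct free cumulant, although $|J|_4^4\to2/3$.

*Proof of (a)⇔(d) and of the last assertion.* Let $H=\tau I+sJ$, $\alpha=1+v(\tau-\gamma)$ and $\zeta=vs/\alpha$. For small $s$, both $v$ and $\alpha$ are bounded above and away from zero, uniformly in $N$. Since $\mathrm{tr}\,\Gamma=0$,
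$$\Gamma=-\frac1{v\alpha}\sum_{r\ge1}(-\zeta)^r\left(J^r-(\mathrm{tr}J^r)I\right).\tag{4}$$
Under (a), this gives $|\Gamma|_4\to0$ and hence $\mathcal D\to0$. Theorem 1 then yields (d).

If (a) first fails at $r$, then (4) gives $\limsup_N|\Gamma|_4\ge c''s^r-O(s^{r+1})$ with $c''>0$. Apply Theorem 1 with $q=4r+1$. ∎

The remaining implications are proved in Sec. 4.3.

## 4 The diagrammatics of bounded matrices

### 4.1 Operator norm bounds

Here we allow a different complex matrix $A_f$ on each oriented edge $f$. Mingo and Speicher [MS12] proved that every bridgeless diagram satisfies
$$|w(G)|\le\prod_f\|A_f\|.\tag{5}$$

**Lemma 1.** *Let $G$ be a bridgeless diagram with real edge matrices.*

*(i) Fix vertices $u,u'$, possibly equal. Let $S_{ij}$ be the part of $Nw(G)$ with $i_u=i$ and $i_{u'}=j$. For every matrix $A$,*
$$\Big|\frac1N\sum_{ij}A_{ij}S_{ij}\Big|\le|A|_4\prod_f\|A_f\|.$$

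*(ii) For distinct edges $f_1,f_2$,*
$$N|w(G)|\le\|A_{f_1}\|_F\|A_{f_2}\|_F\prod_{f\ne f_1,f_2}\|A_f\|.$$

*Proof.* (i) Normalise the $A_f$ to norm 1. For any signs $\sigma_j$, add a loop at $u'$ carrying $\mathrm{diag}(\sigma)$, and glue $2n$ copies of the result at $u$. By (5),
$$\sum_i\Big(\sum_jS_{ij}\sigma_j\Big)^{2n}\le N.$$
Letting $n\to\infty$ gives $\sum_j|S_{ij}|\le1$ for every $i$. Finally, $N^{-1}\sum_i\max_j|A_{ij}|\le|A|_4$.

(ii) Let $S$ be the matrix defined by $G-f_1$ and the two ends of $f_1$. The diagram of $\mathrm{tr}(SS^*)^n$ is a necklace of copies of $G-f_1$. It is bridgeless, since any cycle through $f_1$ can be closed through the other copies.

Applying (5) and letting $n\to\infty$ gives $\|S\|\le\prod_{f\ne f_1}\|A_f\|$. Thus the claimed bound holds, for complex matrices, with the trace norm on $f_1$ and the operator norm on $f_2$. It also holds with the roles exchanged. Complex interpolation between Schatten classes gives the Frobenius norm on both. ∎

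### 4.2 Eulerian diagrams

**Lemma 2.** *An Eulerian diagram $Q$ with minimum degree at least 4 has one of three types.*

*T.1. It has one vertex and at least two loops.*

*T.2. It has at least two vertices and is 4-edge-connected.*

*T.3. It has two disjoint vertex sets, called leaves, each joined to its complement by exactly two edges. A leaf is either one vertex carrying loops, or has several vertices. In the latter case, every cut of the subgraph it induces has at least three edges, and at least four unless it separates the ends $u,u'$ of the two outgoing edges.*

*Proof.* If T.1 and T.2 fail, there is a cut of size 2. On each side, take a minimal nonempty set with two outgoing edges. Every nonempty proper subset of it has at least four outgoing edges in $Q$. Given a cut of the leaf, apply this to a side containing at most one of the two outgoing edge ends. ∎

*Proof of Proposition 2.* Write $L=|\Gamma|_4^4$.

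**Type T.1.** There are at least four loops, so
$$\gamma|w(Q;\Gamma)|\le\eta\,\frac\gamma N\sum_i|\Gamma_{ii}|^3\le\eta\mathcal D.$$

**Type T.2.** We show that every 4-edge-connected diagram with $n\ge2$ vertices satisfies
$$|w(Q;\Gamma)|\le\eta^{e(Q)-4}L.\tag{6}$$
This suffices, because the quadruple edge is the only such diagram with four edges.

Delete two non-loop edges $f_1,f_2$. Every partition of the vertices into $k$ parts still has at least $2(k-1)$ crossing edges. By the Nash-Williams–Tutte theorem [NW61], this is the condition for two edge-disjoint spanning trees $T_1,T_2$ to exist.

Bound each edge outside $T_1+f_1$ and $T_2+f_2$ by $\eta$. With $B_{ij}=\Gamma_{ij}^2$, Cauchy–Schwarz gives
$$|w(Q;\Gamma)|\le\eta^{e(Q)-2n}\,w(T_1+f_1;B)^{1/2}\,w(T_2+f_2;B)^{1/2}.$$
The row sums and the norm of $B$ are at most $\eta^2$. Each $T_a+f_a$ has one cycle, of some length $k\ge2$. Summing out its pendant trees,
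$$w(T_a+f_a;B)\le\eta^{2(n-k)}\,\mathrm{tr}B^k\le\eta^{2(n-2)}L.$$
This proves (6).

**Type T.3.** Consider a leaf with $k$ internal edges. Summing over its indices, with $i_u=i$ and $i_{u'}=j$ fixed, gives a matrix $\Sigma$. Then $N^{-1}\|\Sigma\|_F^2$ is the value of two copies of the leaf glued at $u$ and $u'$.

- If the leaf has several vertices, this glued diagram is 4-edge-connected by Lemma 2. Its value is at most $L$, by (6).
- If the leaf is one vertex and $k\ge2$, the value is $N^{-1}\sum\Gamma_{ii}^{2k}\le L$.
- If the leaf is one vertex and $k=1$, the value is at most $\mathcal D/\gamma^2$. This vertex is counted in $\ell(Q)$.

Replace each leaf by a single edge $uu'$ carrying its matrix $\Sigma$. The new diagram is Eulerian and has at least two other edges. Lemma 1(ii) gives $\gamma^{\ell(Q)}|w(Q;\Gamma)|\le C\eta^2\mathcal D$. ∎

### 4.3 Simple cycles: end of the proof of Theorem 2

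An *ear* is a path, open or closed, whose internal vertices have degree 2 and whose removal leaves a bridgeless diagram, possibly a single vertex. By the ear decomposition theorem, every bridgeless diagram with an edge has an ear. An ear of length $r$ carries the matrix $J^r$.

**(a)⇒(b).** By Lemma 1(i), replacing $J^r$ by $m_rI$ on an ear changes $w(G;J)$ by $o(1)$. By induction on the number of edges, $w(G;J)$ converges to a number $w_\rho(G)$ that depends only on $\rho$.

Haar rotations of $J$ satisfy (a) in probability, and their diagrams are bounded by (5). Hence $w_\rho$ is the invariant limit. Formula (1) gives (b).

**(b)⇒(c).** The average of $C_p(i)^2$ is a sum of terms $z(G;J)$, where $G$ consists of two $p$-cycles sharing at least their root. Such a diagram is a cactus only if the root is the sole shared vertex. So this average tends to $c_p^2$, while the average of $C_p(i)$ tends to $c_p$.

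**(c)⇒(a).** Suppose that (a) fails. Pass to a subsequence along which all the limits
$$\delta_r=\lim\frac1N\sum_i\big((J^r)_{ii}-m_r\big)^2,\qquad\lambda_r=\lim\frac1N\sum_{i\ne j}(J^r)_{ij}^4$$
exist and are not all zero. Let $k$ and $l$ be the first indices with $\delta_k>0$ and $\lambda_l>0$. At least one of them is finite.

By Lemma 1(i), each of the following moves changes the value of an Eulerian diagram by $o(1)$, and preserves $w_\rho$.

- **M.1.** Identify the ends of an open ear of length less than $l$.
- **M.2.** Delete a closed ear of length $r<k$, and multiply by $m_r$.

Repeated moves terminate. Move M.1 creates a closed ear attached to a nontrivial remainder, and this feature survives further moves M.1.

If an Eulerian diagram is neither a point nor a cycle, suppress its vertices of degree 2 and apply Lemma 2. Type T.1 supplies two closed ears, and type T.2 supplies four open ears. In type T.3, each leaf supplies a closed ear or three open ears. For the last claim, note that a leaf with several vertices stays bridgeless after an edge is deleted, and that contracting the leaf also gives a bridgeless diagram.

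*Case 1: $k>2l$.* Consider a diagram with at most $4l$ edges, other than a point or a cycle, on which no move is possible. Type T.1 would need $2k>4l$ edges. Type T.3 would need more than $2\min(k,3l)>4l$. So the diagram has type T.2, and consists of four paths of length $l$ between two vertices. Call it $\Theta$.

Since $\Theta$ has no closed ear, no other diagram with $4l$ edges reduces to it. All other Eulerian diagrams with $4l$ edges therefore reduce to a point or a cycle, and converge to $w_\rho$. On the other hand, $l<k$ gives
$$w(\Theta;J)\to m_l^4+\lambda_l=w_\rho(\Theta)+\lambda_l .$$
Exactly $l$ partitions of the $4l$-cycle have quotient $\Theta$. Their nontrivial blocks are $\{x,x+2l\}$ and $\{x+l,x+3l\}$, and their coefficient in (1) is $+1$. Thus
$$\frac1N\sum_iC_{4l}(i)\to c_{4l}+l\lambda_l,$$
which contradicts (c).

*Case 2: $k\le2l$.* Give the root of the $k$-cycle the weight $d_i=(J^k)_{ii}-m_k$, and apply (1). The weight acts as a loop carrying a bounded diagonal matrix. The moves therefore remain valid for ears that do not have the root as an internal vertex.

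The trivial partition contributes $\delta_k$ in the limit. Now consider a diagram with at most $k$ edges that is neither a point nor a cycle. Among the ears listed above, those avoiding the root in their interior include a closed ear or three open ears. In the first case the ear has length less than $k$. In the second, one of the three has length less than $l$, since $k\le2l$. So a move is always possible. A cycle of length less than $k$ is removed by M.2.

Every nontrivial quotient thus reduces to the weighted root, whose value $N^{-1}\sum d_i$ tends to 0. Consequently
$$\frac1N\sum_id_iC_k(i)\to\delta_k>0.$$
Under (c), this limit would be $c_k\lim N^{-1}\sum d_i=0$. ∎

## Appendix A: Derivatives of the mutual information

Multigraph formulas for these derivatives were obtained with replicas by Nguyen [Ngu24]. We derive the form that we need.

Let $\mu$ be any law on $[-R,R]^N$, with cumulant tensors $T_d$. For $A\succeq0$, let $I_\mu(A)=I(X;A^{1/2}X+W)$. Translation changes neither $I_\mu$ nor the $T_d$ with $d\ge2$, so we centre $X$. Put
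$$\mathcal Z=\mathbb E_X\exp\big(\sqrt\theta\,W^\top A^{1/2}X-\tfrac\theta2X^\top AX\big).$$
Then
$$I_\mu(\theta A)=\tfrac\theta2\mathrm{Tr}(AT_2)-\partial_n\log\mathbb E_W\mathcal Z^n\big|_{n=1}.$$

At fixed $N$, the function $\log\mathcal Z$ vanishes at $\theta=0$ and is $O(1+|W|)$. Its derivatives in $\sqrt\theta$ are bounded by polynomials in $|W|$, uniformly in $\mu$. Hence $\mathbb E\mathcal Z^n$ is smooth in $(\sqrt\theta,n)$, and its Taylor coefficients in $\sqrt\theta$ are polynomials in $n$. They are therefore determined by positive integers $n$, for which
$$\mathbb E\mathcal Z^n=\mathbb E\exp\Big(\theta\sum_{a<a'}(X^a)^\top AX^{a'}\Big),$$
with independent copies $X^a$.

By the formula for cumulants of products [LS59], the logarithm expands over connected diagrams with weights $1/|\mathrm{Aut}\,G|$. Each vertex carries a cumulant tensor and one replica label. Adjacent labels must differ, which gives the factor $\chi_G(n)$. The coefficient of $\theta^p$ in $I_\mu(\theta A)$ is therefore
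$$-\sum_{e(G)=p}\frac{b(G)}{|\mathrm{Aut}\,G|}\,\langle G;T,A\rangle,\tag{7}$$
where $\langle G;T,A\rangle$ contracts the tensors $T_{\deg u}$ along edges carrying $A$. The single loop accounts for the linear term.

For $H\succ0$, the chain rule gives
$$Ni(H+\theta A)=Ni(H)+\mathbb E\,I_{\mu_Y}(\theta A),$$
where $\mu_Y$ is the posterior. So the $p$-th Taylor coefficient of the smooth function $Ni$ at $H$ is the mean of (7) over posteriors. Both expressions are polynomials in $A$, so the identity extends to all symmetric $A$.

At $H=\gamma I$ the posterior is a product measure, and $T_d$ is diagonal with entries $K_d(y_i)$. This gives the coefficients in Proposition 1.

## Appendix B: The remainder

By Taylor's theorem, it remains to show that
$$|\langle G;T,\Delta\rangle|\le C_{G,R}\,N\|\Delta\|^{e(G)}\tag{8}$$
whenever $b(G)\ne0$ and $e(G)\ge2$, for every posterior at $\gamma I+\theta\Delta$ with $0\le\theta<1$.

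**Log-concavity.** We use Gaussian smoothing as in [BB19]. Let $B=(2R^2)^{-1}I-\theta\Delta$, so that $\frac14I\preceq R^2B\preceq\frac34I$. Draw $x$ from the posterior and set $\phi=x+B^{-1/2}g$, with $g$ an independent standard Gaussian vector.

Given $\phi$, the coordinates of $x$ are independent. The negative log-density of $\phi$ therefore has Hessian at least
$$B-R^2B^2\succeq I/(16R^2).$$
By the Brascamp–Lieb inequality, $\mathrm{Var}f(\phi)\le16R^2\,\mathbb E|\nabla f|^2$. The cumulants of $\phi$ and $x$ agree from order 3 on, and $\mathrm{Cov}\,x\preceq\mathrm{Cov}\,\phi$.

**Cumulants as operators.** We claim that, for $a,a'\ge1$,
$$|\langle T_{a+a'},U\otimes U'\rangle|\le C_{a+a',R}\,\|U\|_F\|U'\|_F\tag{9}$$
for all tensors $U,U'$ of orders $a,a'$. It suffices to treat symmetric tensors and the cumulants of $\phi$.

Let $\Lambda(\xi)=\log\mathbb Ee^{\xi\cdot\phi}$, and define the Appell polynomials by
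$$e^{\xi\cdot\phi-\Lambda(\xi)}=\sum_a\frac1{a!}\langle\mathcal A_a(\phi),\xi^{\otimes a}\rangle .$$
For $a\ge1$, the polynomial $p_U=\langle\mathcal A_a,U\rangle$ has mean zero and satisfies $\partial_jp_U=a\,p_{U(e_j,\cdot)}$. Iterating the variance inequality gives
$$\mathbb Ep_U^2\le(16R^2)^a(a!)^2\|U\|_F^2 .$$

The generating function of $\mathbb E\,p_Up_{U'}$ is $\exp(\Lambda(\xi+\xi')-\Lambda(\xi)-\Lambda(\xi'))$. So $\mathbb E\,p_Up_{U'}$ is a sum of cumulant contractions, over partitions whose blocks all meet both groups of indices. The one-block partition gives the contraction in (9). Every other partition gives a tensor product of lower-order operators, bounded by induction. Cauchy–Schwarz now proves (9).

**Contraction.** The diagram $G$ has no loop and no cut vertex. By [LEC67], its vertices can be ordered so that each one, except the first and the last, has both an earlier and a later neighbour. Contract the tensors in this order.

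Each intermediate vertex acts as a bounded operator, by (9). Each edge costs $\|\Delta\|$. The first and last tensors have Frobenius norm $O(\sqrt N)$, by (9) with $a=1$. This proves (8), and with it Proposition 1. ∎

## References

- [BB19] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
- [CGW89] F. Chung, R. Graham, R. Wilson. Quasi-random graphs. *Combinatorica*, 1989.
- [DLS23] R. Dudeja, Y. M. Lu, S. Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 2023.
- [GJKP26] N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
- [HZG18] M. Haikin, R. Zamir, M. Gavish. Frame moments and Welch bound with erasures. *ISIT*, 2018.
- [KT10] K. Kitagawa, T. Tanaka. Optimization of sequences in CDMA systems: a statistical-mechanics approach. *Computer Networks*, 2010.
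- [LEC67] A. Lempel, S. Even, I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, 1967.
- [LFSW24] Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. *IEEE Trans. Inf. Theory*, 2024.
- [LS59] V. Leonov, A. Shiryaev. On a method of calculation of semi-invariants. *Theory Probab. Appl.*, 1959.
- [MFC+19] A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. Mézard, L. Zdeborová. High-temperature expansions and message passing algorithms. arXiv:1906.08479.
- [MR26] A. Montanari, M. Ren. Free energy of Ising models under a spectral condition. arXiv:2608.06500.
- [MS12] J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
- [Ngu24] M.-T. Nguyen. Derivatives of mutual information in Gaussian channels. *IEEE Trans. Inf. Theory*, 2024.
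- [NW61] C. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.
- [OAI26] OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math, 2026.
- [OPW13] M. Opper, U. Paquet, O. Winther. Perturbative corrections for approximate inference in Gaussian latent variable models. *JMLR*, 2013.
- [OW05] M. Opper, O. Winther. Expectation consistent approximate inference. *JMLR*, 2005.
- [RSF19] S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
- [TUK06] K. Takeda, S. Uda, Y. Kabashima. Analysis of CDMA systems that are characterized by eigenvalue spectrum. *Europhys. Lett.*, 2006.
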